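\documentclass[aps]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\numberwithin{equation}{section}

\begin{document}

\title{Universality of critical local statistics for products of correlated Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Akemann, Burda and Kieburg found the local statistics of the singular values of a product of $M$ independent complex Ginibre matrices of size $N$, and conjectured that they persist when the factors are correlated. We prove this for correlated complex Ginibre factors in the critical regime, where $M/N$ has a finite positive limit. In the bulk we assume that the spectrum of the $M\times M$ correlation matrix stays away from zero and infinity. We obtain the critical bulk process, with a deterministic centring, around the $K$-th largest singular value whenever $K\to\infty$ and $\lim K/N<1$. At the soft edge we assume that the correlations between distinct factors are uniformly summable and stay away from one in modulus. In both cases the correlations need not be small or stationary, and the interpolation parameter is the same as for independent factors. We also obtain both critical processes for products of bounded deterministic matrices perturbed by independent Ginibre noise, under a regularity condition that follows from an explicit norm bound. The main tool is an exact reduction of the bulk to the soft edge of a quotient system.
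\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A linear system with $N$ degrees of freedom in a fluctuating environment is propagated over $M$ time steps by a product of $M$ random matrices. Two limits of such products are well understood. For fixed $N$ and large $M$, the logarithms of the singular values separate at rates given by the Lyapunov exponents~\cite{FK,Newman}. For a fixed number of large complex Ginibre factors, one finds the sine and Airy statistics of the GUE~\cite{LWZ}.

The two limits meet when $M$ is proportional to $N$. For independent complex Ginibre factors, Akemann, Burda and Kieburg~\cite{ABK1,ABK} and Liu, Wang and Wang~\cite{LWW} found a bulk kernel and a soft edge kernel which interpolate between an equidistant spectrum and the GUE. The interpolation parameter at the $j$-th smallest singular value is $a=j/M$. The bulk kernel is that of Dyson's Brownian motion started from a lattice~\cite{Joh04}. It was conjectured in~\cite{ABK} that these statistics are universal, and that they even survive correlations between the factors. The evidence for the latter came from soft edge simulations of two models with memory,
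\begin{equation}\label{models}
A_t=X_t+X_{t-1}\qquad{\rm and}\qquad A_t=\sum_{s=1}^t2^{s-t}X_s ,
\end{equation}
with independent Ginibre matrices $X_1,X_2,\ldots$ and $X_0=0$. The value of $a$ was fitted to the data.

For independent factors, Ahn proved soft edge universality for truncated unitary matrices~\cite{Ahn1} and for a wide class of right unitarily invariant matrices~\cite{Ahn2}. Hanin and Jiang~\cite{HJ} proved universality of the global density for non-Gaussian entries. Less is known for dependent factors. Liu and Zou~\cite{LZ} obtained GOE edge statistics for real Ginibre products with $M=o(N)$, and they allow repeated factors when $M$ grows slowly. Lyapunov exponents of isotropic systems with a finite correlation time were studied at fixed $N$ in~\cite{IKSZ}. For deterministic matrices perturbed by noise there are lower bounds on the gaps between the exponents~\cite{AFGQ,BDQ}. We are not aware of a derivation of either critical kernel for the models~\eqref{models}. Neither the determinantal formulas of~\cite{ABK,LWW} nor the factorisation of spherical transforms used in~\cite{Ahn2} is available for them.

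Here we prove the conjecture in the critical regime for large classes of correlated complex Ginibre factors (Theorem~\ref{thm1}). The bulk result needs a correlation matrix whose spectrum stays away from $0$ and $\infty$. It applies to the second model in~\eqref{models}, and to every stationary sequence whose spectral density is bounded above and below. The soft edge result needs summable correlations of modulus uniformly less than one, and it applies to both models. In these cases $a=j/M$ holds in the limit, so there is no parameter to fit. We also treat factors $B_t+X_t$ with bounded deterministic $B_t$ obeying a regularity condition (Theorem~\ref{thm2}). These factors need not have any unitary invariance.

The bulk result rests on three observations. First, if one conditions on the trajectories of $k$ vectors under factors $B_t+X_t$, then the dynamics modulo these vectors is exactly of the same form. The singular values just after the $k$-th one correspond to the soft edge of this quotient. Second, at a soft edge a suitably weighted Gram matrix of finitely many vectors is a martingale whose increments become isotropic, even if the factors are not. Third, the position of the quotient edge, which depends on the $k$ trajectories, fluctuates on a scale much smaller than the level spacing.

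Several ingredients are borrowed. Splitting off an independent Gaussian component is familiar from Johansson's work on Wigner matrices~\cite{Joh01}. Following a flag of subspaces is the classical way to compute Lyapunov exponents~\cite{Newman}. Our estimates for random subspaces follow the oversampling argument of Halko, Martinsson and Tropp~\cite{HMT}. We also use the idea of path coupling~\cite{BD}, Bolthausen's successive Gaussian conditioning~\cite{Bolt}, and strong asymptotic freeness~\cite{HT,Male}.

In Sec.~\ref{sec:prel} we recall the critical kernels and state the two theorems. Section~\ref{sec:BM} contains the martingale argument. The quotient is introduced in Sec.~\ref{sec:unfold}, where we determine the local position and spacing of the spectrum. The theorems are proved for the bulk in Sec.~\ref{sec:bulk} and for the soft edge in Sec.~\ref{sec:soft}. Section~\ref{sec:sum} lists what remains open. Two longer estimates are carried out in Appendices~\ref{app:A} and~\ref{app:B}.

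\section{Preliminaries}\label{sec:prel}

\subsection{The Product and the Critical Kernels}

Throughout, $N\to\infty$ and
\begin{equation}
M/N\to\alpha\in(0,\infty).
\end{equation}
For matrices $A_1,\ldots,A_M$ we write $A_{t,s}=A_t\cdots A_{s+1}$, with $A_{t,t}=1$, and similarly for other letters. We study the eigenvalues $y_1\geq\ldots\geq y_N$ of
\begin{equation}
Y=A_{M,0}^\dagger A_{M,0}
\end{equation}
through their logarithms $\lambda_j=\ln y_j$.

All Gaussian entries are circular complex. A \emph{standard} Gaussian vector or matrix has independent centred entries of variance $1$. A \emph{Ginibre} matrix has independent centred entries of variance $1/N$, whatever its size. We put $\langle H\rangle=N^{-1}\tr H$, and $\|\cdot\|$ is the operator norm. Positive constants $c,C$ depend only on fixed parameters. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(N^{-r})$ for every $r$.

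The centring in the bulk is defined by Gram--Schmidt orthogonalisation. Let $g_1,\ldots,g_N$ be independent standard Gaussian vectors in $\mathbb{C}^N$, independent of the factors, and set
\begin{equation}\label{Rk}
R_k=\dist\big(A_{M,0}g_k,\ {\rm span}\{A_{M,0}g_j:j<k\}\big)^2,\qquad \ell_k=\E\ln R_k,\qquad \mu_k=\ell_k-\ln k .
\end{equation}
For independent Ginibre factors, $N^MR_k$ is a product of $M+1$ independent Gamma variables of shape $N-k+1$. Hence $\ell_k=(M+1)\psi(N-k+1)-M\ln N$ in that case, where $\psi$ is the Digamma function.

We use two known limits for independent Ginibre factors. First, the points $\lambda_j-\ln N$ converge to the determinantal process with kernel
\begin{equation}\label{Kcs}
\mathcal{K}_{\rm cs}(x,y)=\int_{1-i\infty}^{1+i\infty}\frac{dz}{2\pi i}\oint\frac{dw}{2\pi i}\,\frac{1}{z-w}\,\frac{\Gamma(w)}{\Gamma(z)}\,\frac{e^{\tau z^2/2-(y+\tau/2)z}}{e^{\tau w^2/2-(x+\tau/2)w}}
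\end{equation}
and $\tau=\alpha$, see~\cite[Sec.~VI\,C]{ABK} and~\cite[Thm.~1.2]{LWW}. The $w$-contour encircles $0,-1,-2,\ldots$ within ${\rm Re}\,w<1$. Second, the points $\lambda_j-\mu_{\lfloor N/2\rfloor}$ converge to the determinantal process with kernel
\begin{equation}\label{Kcb}
\mathcal{K}_{\rm cb}(x,y)=\frac{1}{\sqrt{8\pi\tau}}\int_{-1}^1dr\;e^{(\pi r-iy)^2/(2\tau)}\sum_{j\in\mathbb{Z}}e^{-\tau j^2/2+j(x+i\pi r)}
\end{equation}
and $\tau=2\alpha$, see~\cite[Sec.~IV\,C]{ABK} with $z_0=N-\lfloor N/2\rfloor$, and~\cite[Sec.~3.2]{LWW}. The parameter $\tau=1/a$ is the mean level spacing.

In the course of the proof we construct decreasing random sequences $\xi^\tau=(\xi_j)_{j\geq1}$ and $\eta^\tau=(\eta_i)_{i\in\mathbb{Z}}$. Their laws depend only on $\tau$, and their points form the processes~\eqref{Kcs} and~\eqref{Kcb}, respectively. In the two theorems, $\Rightarrow$ means convergence of the finite-dimensional distributions of the labelled sequences together with convergence of the point processes.

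\subsection{Correlated Factors}

Let $A_1,\ldots,A_M$ be centred and jointly circular Gaussian, with
\begin{equation}\label{cov}
\E\big[(A_t)_{ij}\overline{(A_s)_{kl}}\big]=\frac{\Sigma_{ts}}{N}\,\delta_{ik}\delta_{jl},\qquad \Sigma_{tt}=1 .
\end{equation}
Each factor is a Ginibre matrix. The correlation matrix $\Sigma$ may depend on $N$, and $\Sigma=1$ is the case solved in~\cite{ABK,LWW}.

\begin{theorem}\label{thm1}
Let $M/N\to\alpha\in(0,\infty)$, let the factors satisfy~\eqref{cov}, and fix $\epsilon\in(0,1)$.

(a) Suppose that the spectrum of $\Sigma$ lies in $[\epsilon,1/\epsilon]$. If $K\to\infty$ and $K/N\to u\in[0,1)$, then
\begin{equation}
(\lambda_{K+i}-\mu_K)_{i\in\mathbb{Z}}\Rightarrow\eta^{\tau},\qquad \tau=\frac{\alpha}{1-u}.
\end{equation}

(b) Suppose that $|\Sigma_{st}|\leq1-\epsilon$ for $s\neq t$ and that $\sum_t|\Sigma_{st}|\leq1/\epsilon$ for all $s$. Then
\begin{equation}
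(\lambda_j-\ln N)_{j\geq1}\Rightarrow\xi^{\alpha}.
\end{equation}
\end{theorem}

Normalising the factors in~\eqref{models} only shifts all $\lambda_j$ by a constant. For the first model, $\Sigma$ is then tridiagonal with off-diagonal entries at most $1/\sqrt2$, so (b) applies. For the second, $|\Sigma_{st}|\leq2^{-|s-t|}$. Its covariance matrix before normalisation has spectrum in $[4/9,4]$ and diagonal in $[1,4/3]$, so both (a) and (b) apply.

\subsection{Deformed Factors}

Now let
\begin{equation}\label{deformed}
A_t=B_t+X_t
\end{equation}
with deterministic $B_t$ and independent Ginibre matrices $X_t$. We need this model in all sizes $n$ with $cN\leq n\leq N$. Put
\begin{equation}
H_{s,t}=\E\,A_{t,s}^\dagger A_{t,s},\qquad Z_{s,t}=\langle H_{s,t}\rangle,\qquad \varrho_{s,t}=\|B_{t,s}\|^2/Z_{s,t}.
\end{equation}
We call the sequence $(B_t)$ \emph{$\kappa$-regular} if
\begin{equation}\label{regular}
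\|B_t\|\leq\kappa\qquad{\rm and}\qquad\varrho_{s,t}\leq\kappa\,e^{-(t-s)/\kappa}\quad\text{for all }s\leq t .
\end{equation}
In words, propagation without noise is exponentially weaker than propagation with noise.

In the bulk we impose this condition on quotients. Take $n=N$, let $V_s$ be a $k$-dimensional subspace of $\mathbb{C}^N$, and put $V_t=A_{t,s}V_s$ for $t\geq s$. Let $P_t$ be the orthogonal projection onto $V_t^\perp$. Write $P_t=E_tE_t^\dagger$, where the $N\times(N-k)$ isometry $E_t$ is a measurable function of $V_t$. The \emph{quotient sequence} is
\begin{equation}
\tilde B_t=E_t^\dagger B_tE_{t-1},\qquad s<t\leq M .
\end{equation}
We call $(B_t)$ \emph{$\kappa$-regular at $K$} if $\|B_t\|\leq\kappa$ and the following holds. For every $k\geq0$ with $|k-K|\leq2\ln^2N$, every $s$ and every deterministic $V_s$ of dimension $k$, the quotient sequence is $\kappa$-regular with probability at least $1-N^{-10}$.

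\begin{theorem}\label{thm2}
Let $M/N\to\alpha\in(0,\infty)$, let the factors be $N\times N$ matrices of the form~\eqref{deformed}, and fix $\kappa\geq1$.

(a) Let $K\to\infty$ and $K/N\to u\in[0,1)$, and let $(B_t)$ be $\kappa$-regular at $K$. Then $c\leq\ell_K-\ell_{K+1}\leq C$ for large $N$. Along any subsequence on which $\ell_K-\ell_{K+1}\to\tau$, we have $(\lambda_{K+i}-\mu_K)_{i\in\mathbb{Z}}\Rightarrow\eta^\tau$.

(b) Let $(B_t)$ be $\kappa$-regular. Then $c\leq\ell_1-\ell_2\leq C$ for large $N$. Along any subsequence on which $\ell_1-\ell_2\to\tau$, we have $(\lambda_j-\ln\E\tr Y)_{j\geq1}\Rightarrow\xi^\tau$.

The regularity assumptions hold, for some $\kappa$ and large $N$, for all sequences with $\limsup_N\max_t\|B_t\|^2<1-u$, where $u=0$ in case (b).
\end{theorem}

\section{Second Moments and Brownian Motion}\label{sec:BM}

\subsection{The Second Moment Map}

Consider the model~\eqref{deformed} in size $n$, with $\|B_t\|\leq\kappa$. Its second moments are generated by the positive maps
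\begin{equation}
\cL_t(D)=\E\,A_t^\dagger DA_t=B_t^\dagger DB_t+\langle D\rangle1,\qquad \cL_{s,t}=\cL_{s+1}\circ\cdots\circ\cL_t .
\end{equation}
Expanding $H_{s,t}=\cL_{s,t}(1)$ from the outside and from the inside gives
\begin{equation}\label{renewal}
H_{s,t}-B_{t,s}^\dagger B_{t,s}=\sum_{r=s+1}^tZ_{r,t}\,B_{r-1,s}^\dagger B_{r-1,s}=\sum_{r=s+1}^t\langle B_{t,r}^\dagger B_{t,r}\rangle\,H_{s,r-1}.
\end{equation}
We have $H_{r-1,t}\geq Z_{r,t}$ and $\cL_t(1)\leq1+\kappa^2$, as well as $\langle\cL_tD\rangle\leq(1+\kappa^2)\langle D\rangle$ for $D\geq0$. Therefore, for $s<r\leq t$,
\begin{equation}\label{Zbounds}
Z_{s,r-1}Z_{r,t}\leq Z_{s,t}\leq(1+\kappa^2)\min\{Z_{s+1,t},Z_{s,t-1}\},\qquad Z_{t,t}=n/N .
\end{equation}
Thus adding or removing one factor at either end changes $Z$ by a bounded factor, and
\begin{equation}\label{submult}
\varrho_{s,t}\leq\|B_r\|^2\varrho_{s,r-1}\,\varrho_{r,t}.
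\end{equation}
Moreover $Z_{s,t}\geq(n/N)^{t-s+1}$. Since $\|\tilde B_t\|\leq\|B_t\|$, this proves the last sentence of Theorem~\ref{thm2}.

We abbreviate $H_t=H_{t,M}$ and $\omega_t(D)=\langle\cL_{0,t}D\rangle/\langle H_0\rangle$.

\begin{lemma}\label{lem1}
For $\kappa$-regular sequences there is a constant $\theta\in[e^{-1/\kappa},1)$ such that, for $s\leq t$:

(i) $cZ_{s,t}\leq H_{s,t}\leq CZ_{s,t}$, and the same bounds hold for $\E\,A_{t,s}A_{t,s}^\dagger$;

(ii) if $\pm D\leq H_t$, then $\pm(\cL_{s,t}D-\omega_t(D)H_s)\leq2\theta^{t-s}H_s$;

(iii) $H_{s,t}$ is a positive multiple of $H_s+O(\theta^{t-s}\|H_s\|)$.
\end{lemma}

\begin{proof}
For the upper bound in (i), insert~\eqref{regular} into the first sum in~\eqref{renewal} and use~\eqref{Zbounds}. The lower bound follows from $H_{s,t}\geq Z_{s+1,t}$. The reversed sequence of adjoints is also regular, which gives the second claim.

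Part (ii) is Doeblin's argument. Put $D_s=\cL_{s,t}D$, and let $[x_s^-,x_s^+]$ be the smallest interval with $x_s^-H_s\leq D_s\leq x_s^+H_s$. It contains $x=\langle D_s\rangle/\langle H_s\rangle$. By (i) and~\eqref{Zbounds},
\[
D_{s-1}-x_s^-H_{s-1}=\cL_s(D_s-x_s^-H_s)\geq(x-x_s^-)\langle H_s\rangle\geq c\,(x-x_s^-)H_{s-1},
\]
and similarly at the upper end. So the intervals are nested, and their length shrinks by a factor $1-c$ in each step. All of them contain $\omega_t(D)$.

For (iii), take $D=cZ_{t,M}1$ in (ii). Then $\omega_t(D)$ is bounded below by (i).
\end{proof}

\subsection{A Criterion for the Critical Limit}

The next lemma does not refer to a particular model. We write $\E_{t}$ for conditional expectations in a given filtration.

\begin{lemma}\label{lem2}
Let $\hat Y\geq0$ be random matrices, and let $\gamma_t\in[c,C]$ be deterministic with $N^{-1}\sum_{t\leq M}\gamma_t\to\tau$. For every fixed $p$, let $W$ be a standard Gaussian matrix with $p$ columns, independent of $\hat Y$. Suppose that
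\[
W^\dagger\hat YW=F_M^\dagger F_M,\qquad F_t=(1+\Delta_t)^{1/2}F_{t-1},\qquad F_0\to1\ \text{in probability},
\]
with adapted Hermitian matrices $\Delta_t>-1$. Suppose also that, with probability tending to one, for all $t$
\begin{equation}\label{criterion}
\E_{t-1}\Delta_t=O(N^{-4/3}),\qquad \E_{t-1}(\Delta_t)_{ab}(\Delta_t)_{cd}=\frac{\gamma_t}{N}\delta_{ad}\delta_{bc}+O(N^{-4/3}),\qquad \E_{t-1}\|\Delta_t\|^4=O(N^{-2}).
\end{equation}
Then the ordered eigenvalues of $\hat Y$ converge in finite-dimensional distributions to a sequence $x_1^\tau\geq x_2^\tau\geq\ldots\geq0$. This sequence has a finite sum, and its law depends only on $\tau$.
\end{lemma}

\begin{proof}
The conditions~\eqref{criterion} are predictable, so we may stop just before they first fail. We have $(1+\Delta)^{1/2}-1=\Delta/2-\Delta^2/8+O(\|\Delta\|^3)$. Run the partial sums of these increments on a clock proportional to $\sum_{r\leq t}\gamma_r$, normalised to $[0,1]$. By the martingale central limit theorem they converge to $S(s)=\sqrt\tau\,\mathcal{B}(s)/2-p\tau s/8$, where $\mathcal{B}$ is a Hermitian Brownian motion. Their martingale parts are bounded in $L^2$, and their compensators have bounded total variation. Under these conditions the solutions of the linear equations driven by the partial sums converge in law to the solution of $dF=dS\,F$, see~\cite[Thm.~5.4]{KP}. Hence $W^\dagger\hat YW$ converges to a matrix $Q^{p,\tau}$ whose law depends only on $p$ and $\tau$.

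The case $p=1$ and the Paley--Zygmund inequality show that $\tr\hat Y$ is tight. The non-zero eigenvalues of $W^\dagger\hat YW/p$ are those of $\hat Y^{1/2}WW^\dagger\hat Y^{1/2}/p$, and
\[
\E_W\big\|\hat Y^{1/2}(WW^\dagger/p-1)\hat Y^{1/2}\big\|_{\rm HS}^2=(\tr\hat Y)^2/p .
\]
By Weyl's inequality, every subsequential limit law of the $r$ largest eigenvalues of $\hat Y$ is therefore the limit, as $p\to\infty$, of the law of the $r$ largest eigenvalues of $Q^{p,\tau}/p$. The sum is finite because $\tr\hat Y$ is tight.
\end{proof}

To check~\eqref{criterion} we use Wick's formula. Let $\Psi=\Lambda+G$, where $\Lambda$ is deterministic and $G$ has independent centred Gaussian rows with $\E\,\overline{G_{ia}}G_{ib}=S_{ab}/N$. For Hermitian $D$, the centred part $\mathcal{E}$ of $\Psi^\dagger D\Psi$ satisfies
\begin{equation}\label{wick}
\E\,\mathcal{E}_{ab}\mathcal{E}_{cd}=\frac1N\big(S_{ad}J_{cb}+J_{ad}S_{cb}+\langle D^2\rangle S_{ad}S_{cb}\big),\qquad J=\Lambda^\dagger D^2\Lambda .
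\end{equation}
The entries of $\mathcal{E}$ are Gaussian polynomials of degree two. By hypercontractivity, each of their $L^r$ norms is bounded by a constant times the $L^2$ norm.

\subsection{Isotropy for Regular Sequences}

For a regular sequence define
\begin{equation}\label{gamma}
m=\ln\tr H_0=\ln\E\tr Y,\qquad \hat\tau=\frac1N\sum_{t=1}^M\gamma_t,\qquad \gamma_t=2\,\omega_{t-1}(1)\,\omega_{t-1}(B_t^\dagger H_t^2B_t)+\langle H_t^2\rangle\,\omega_{t-1}(1)^2 .
\end{equation}
By Lemma~\ref{lem1}(i), both $\gamma_t$ and $\hat\tau$ lie between positive constants.

\begin{lemma}\label{lem3}
Consider $\kappa$-regular sequences. If $\hat\tau\to\tau$, then $(e^{-m}y_j)_{j\geq1}$ converges to $(x_j^\tau)_{j\geq1}$ in finite-dimensional distributions. Moreover, for fixed $p$ and an independent standard Gaussian $n\times p$ matrix $W$, uniformly over such sequences,
\begin{equation}\label{logdet}
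\E\ln\det W^\dagger YW=pm-p^2\hat\tau/2+o(1),\qquad \Var\ln\det W^\dagger YW=p\hat\tau+o(1).
\end{equation}
\end{lemma}

\begin{proof}
We use the filtration generated by $W,X_1,X_2,\ldots$. Put $F_0=(e^{-m}W^\dagger H_0W)^{1/2}$ and $U_0=e^{-m/2}WF_0^{-1}$, and define recursively
\[
\Delta_t=U_{t-1}^\dagger A_t^\dagger H_tA_tU_{t-1}-1,\qquad U_t=A_tU_{t-1}(1+\Delta_t)^{-1/2},\qquad F_t=(1+\Delta_t)^{1/2}F_{t-1}.
\]
Then $U_t^\dagger H_tU_t=1$ and $U_tF_t=e^{-m/2}A_{t,0}W$. As $H_M=1$, we get $F_M^\dagger F_M=e^{-m}W^\dagger YW$.

For deterministic $D$ with $\pm D\leq H_t$, let $\mathcal{E}_t(D)=U_{t-1}^\dagger(A_t^\dagger DA_t-\cL_tD)U_{t-1}$. It is conditionally centred. Lemma~\ref{lem1}(i) gives $\|U_{t-1}\|^2\leq C/\|H_t\|$. So by~\eqref{wick} every conditional $L^r$ norm of $\mathcal{E}_t(D)$ is $O(N^{-1/2})$. Since $\Delta_t=\mathcal{E}_t(H_t)$, the first and third conditions in~\eqref{criterion} hold.

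We claim that for such $D$, w.o.p.,
\begin{equation}\label{isotropy}
U_t^\dagger DU_t=\omega_t(D)\,1+O(N^{-2/5}).
\end{equation}
With $D_s=\cL_{s,t}D$ we have
\[
U_s^\dagger D_sU_s=(1+\Delta_s)^{-1/2}\big(U_{s-1}^\dagger D_{s-1}U_{s-1}+\mathcal{E}_s(D_s)\big)(1+\Delta_s)^{-1/2}.
\]
Hence $U_s^\dagger D_sU_s$ changes by $O(N^{-9/20})$ in each step, w.o.p. If $t\geq\ln^2N$, go back $\lceil\ln^2N\rceil$ steps and apply Lemma~\ref{lem1}(ii). Otherwise go back to time $0$. There Lemma~\ref{lem1}(i) gives, w.o.p., $F_0=1+O(N^{-9/20})$ and $e^{-m}W^\dagger D_0W=\omega_t(D)+O(N^{-9/20})$. This proves~\eqref{isotropy}.

The conditional covariance of $\Delta_t$ is~\eqref{wick} with $D=H_t$, $S=U_{t-1}^\dagger U_{t-1}$ and $J=U_{t-1}^\dagger B_t^\dagger H_t^2B_tU_{t-1}$. Both $\|H_t\|1$ and $B_t^\dagger H_t^2B_t/\|H_t\|$ are at most $CH_{t-1}$. Applying~\eqref{isotropy} to them gives the second condition in~\eqref{criterion}, with $\gamma_t$ from~\eqref{gamma}. Lemma~\ref{lem2} now yields the first assertion.

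For~\eqref{logdet}, write
\[
\ln\det W^\dagger YW=pm+\ln\det F_0^2+\sum_t\ln\det(1+\Delta_t).
\]
The second term tends to zero in $L^2$. Up to a bounded factor, $\det(1+\Delta_t)$ is the Gram determinant of the images of $p$ orthonormal vectors under $A_t$. This is a product of squared lengths of conditionally Gaussian vectors with bounded means, in dimensions at least $n-p+1$. So $\ln\det(1+\Delta_t)$ has a bounded fourth moment, and the event $\|\Delta_t\|>1/2$ is negligible. Consequently $\ln\det(1+\Delta_t)=\tr\Delta_t-\frac12\tr\Delta_t^2+O(N^{-3/2})$ in $L^2$. By~\eqref{criterion}, which holds w.o.p., the martingale $\sum_t\tr\Delta_t$ has variance $p\hat\tau+o(1)$, and $\sum_t\tr\Delta_t^2=p^2\hat\tau+o(1)$ in $L^2$.
\end{proof}

\section{Quotient Dynamics and Unfolding}\label{sec:unfold}

From here until the end of Sec.~\ref{sub:deformed} we work under the assumptions of Theorem~\ref{thm2}(a). For a given $k$, let $V_t$ be the span of $A_{t,0}g_1,\ldots,A_{t,0}g_k$. Let $\cG_k$ be the $\sigma$-algebra generated by these $k$ vectors at all times $0\leq t\leq M$. Put $n=N-k$ and $\tilde X_t=E_t^\dagger X_tE_{t-1}$.

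\begin{lemma}\label{lem4}
The $\tilde X_t$ are independent $n\times n$ Ginibre matrices, independent of $\cG_k$. The product of the factors $\tilde B_t+\tilde X_t$ equals $E_M^\dagger A_{M,0}E_0$. The same holds if one starts from $k$ deterministic linearly independent vectors at any time.
\end{lemma}

\begin{proof}
From $A_tV_{t-1}=V_t$ we get $E_t^\dagger A_t=(\tilde B_t+\tilde X_t)E_{t-1}^\dagger$, which gives the product formula. Given the past up to time $t-1$, the matrix $X_tE_{t-1}$ is Gaussian and independent of $X_t(1-P_{t-1})$. The latter determines the $k$ new vectors and $E_t$. So, given the past, $\tilde X_t$ is a Ginibre matrix independent of the new vectors, and the law of the new vectors depends only on the old ones. Hence the joint law factorises.
\end{proof}

Conditionally on $\cG_k$, the quotient is thus a model of the form~\eqref{deformed}, with
\begin{equation}\label{Ytilde}
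\tilde Y=E_0^\dagger A_{M,0}^\dagger P_MA_{M,0}E_0 .
\end{equation}
Let $m_k$ and $\tau_k$ be its quantities $m$ and $\hat\tau$ from~\eqref{gamma}, where we set $\tau_k=0$ if the quotient sequence is not $\kappa$-regular. They are functions of $V_0,\ldots,V_M$.

The matrix $W=E_0^\dagger(g_{k+1},\ldots,g_{k+p})$ is standard Gaussian, and independent of $\cG_k$ and of the $\tilde X_t$. It satisfies $\det W^\dagger\tilde YW=R_{k+1}\cdots R_{k+p}$. We also have the crude bounds
\begin{equation}\label{crude}
|m_k|\leq CN,\qquad \|\ln R_{k+1}\|_{L^4}\leq CN .
\end{equation}
The first follows from~\eqref{Zbounds}. For the second, $\ln R_{k+1}$ is the sum of $\ln|E_0^\dagger g_{k+1}|^2$ and of $M$ logarithms of squared lengths of conditionally Gaussian vectors with bounded means. By~\eqref{crude}, irregular quotients are negligible in $L^2$. So~\eqref{logdet} gives, for fixed $j\geq1$,
\begin{equation}\label{condmean}
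\E[\ln R_{k+j}\,|\,\cG_k]=m_k-(j-\tfrac12)\tau_k+o(1)\quad\text{in }L^2 .
\end{equation}

The position $m_k$ accumulates contributions from $M$ time steps. Nevertheless it hardly fluctuates, as we prove in Appendix~\ref{app:A}.

\begin{lemma}\label{lem5}
If $k\geq0$ and $|k-K|\leq2\ln^2N-1$, then $\Var m_k\leq C/N$.
\end{lemma}

This also forces $\tau_k$ to concentrate. Since $\cG_k\subset\cG_{k+1}$, computing $\E[\ln R_{k+2}|\cG_k]$ in two ways gives
\[
m_k-\tfrac32\tau_k=\E\big[m_{k+1}-\tfrac12\tau_{k+1}\,\big|\,\cG_k\big]+o(1).
\]
Hence $(\Var\tau_k)^{1/2}\leq\frac13(\Var\tau_{k+1})^{1/2}+o(1)$. We may iterate this any fixed number of times, and the $\tau_k$ are bounded, so $\Var\tau_k\to0$.

We arrive at the following unfolding. For fixed $j$ and $p$, uniformly in $k\geq0$ with $|k-K|\leq\frac32\ln^2N$, and with the first two errors taken in $L^2$,
\begin{equation}\label{unfold}
\tau_k=\ell_{k+j}-\ell_{k+j+1}+o(1),\qquad m_k=\ell_{k+j}+(j-\tfrac12)\tau_k+o(1),\qquad \Var\sum_{i=1}^p\ln R_{k+i}=p\,\E\tau_k+o(1).
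\end{equation}
All errors are uniform over sequences that are $\kappa$-regular at $K$. In particular, on the set $I=\{k\geq1:|k-K|\leq\ln^2N\}$ we have, for some $c_0>0$ and large $N$,
\begin{equation}\label{spacing}
2c_0\leq\ell_k-\ell_{k+1}\leq C,\qquad \mu_k-\mu_{k+1}\geq2c_0,\qquad \Var\ln R_k\leq C .
\end{equation}

\section{Bulk Statistics}\label{sec:bulk}

We now pass from the lengths $R_k$ and the quotient to the eigenvalues of $Y$. The vectors $g_j$ are unitarily invariant and independent of $Y$, so we may average over them in the eigenbasis of $Y$. The errors are controlled by the effective number of levels near $\lambda_k$,
\begin{equation}
\chi_k=\sum_{j=1}^Ne^{-|\lambda_j-\lambda_k|}\in[1,N].
\end{equation}
It satisfies $\sum_{j\geq k}y_j\leq\chi_ky_k$ and $\sum_{j\leq k}1/y_j\leq\chi_k/y_k$.

\subsection{Rigidity}

\begin{lemma}\label{lem6}
The random variable $\mathcal{D}=\max_{k\in I}\big(|\lambda_k-\mu_k|-c_0|k-K|\big)\geq0$ is tight. So is $\chi_{K+i}$ for each fixed $i$.
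\end{lemma}

\begin{proof}
Let $G=(g_1,\ldots,g_k)$. Choose $x\in\mathbb{C}^k$ with $x_k=1$ which is annihilated by the first $k-1$ rows of $G$. Then $R_k\leq\sum_{j\geq k}y_j|(Gx)_j|^2$, and the mean of this sum over the other rows is at most $\chi_ky_k|x|^2$. The line through $x$ is uniformly distributed, so $\E|x|=\sqrt\pi\,\Gamma(k)/\Gamma(k-\frac12)\leq\sqrt{\pi k}$.

In the other direction, let $G'$ be the upper $k\times k$ block of $G$. Then
\[
1/R_k=[(G^\dagger YG)^{-1}]_{kk}\leq\sum_{j\leq k}|(G'^{-1})_{kj}|^2/y_j .
\]
The last row of $G'^{-1}$ has a uniform direction, independent of its length. The inverse square of this length is exponentially distributed with mean one. By Jensen's inequality the two bounds give
\[
\E\Big(\frac{R_k}{k\chi_ky_k}\Big)^{1/2}\leq\sqrt\pi,\qquad \E\Big(\frac{ky_k}{\chi_kR_k}\Big)^{1/2}\leq\sqrt\pi .
\]
Together with~\eqref{spacing}, this provides random variables $e_k\geq0$ such that
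\begin{equation}\label{selfbound}
|\lambda_k-\mu_k|\leq e_k+\ln\chi_k,\qquad \E e_k^2\leq C,\qquad k\in I .
\end{equation}

By Chebyshev's inequality and a union bound, $e_*=\max_{k\in I}(e_k-c_0|k-K|/2)$ is tight. We may thus assume $e_*\leq\ln N$. Since $\chi_k\leq N$, it follows that $\mathcal{D}\leq2\ln N$, and that a maximising index in $\mathcal{D}$ has $|k-K|\leq4\ln N/c_0$.

Take any $k\in I$ with $d=|k-K|\leq4\ln N/c_0$. For $j\in I$, the definition of $\mathcal{D}$ and~\eqref{spacing} give
\[
|\lambda_j-\lambda_k|\geq c_0|j-k|-2\mathcal{D}-2c_0d .
\]
For $j\notin I$, monotonicity then gives $|\lambda_j-\lambda_k|\geq\ln N$ for large $N$. Summing over $j$, we obtain
\begin{equation}\label{chibound}
\chi_k\leq C(1+\mathcal{D}+d).
\end{equation}
At a maximising index, \eqref{selfbound} now reads $\mathcal{D}+c_0d/2\leq e_*+\ln[C(1+\mathcal{D}+d)]$. Hence $\mathcal{D}\leq C(1+e_*)$. The second assertion follows from~\eqref{chibound}.
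\end{proof}

\subsection{Comparison with the Quotient}

Let $\tilde y_1\geq\ldots\geq\tilde y_n$ be the eigenvalues of~\eqref{Ytilde}.

\begin{lemma}\label{lem7}
Let $k\geq1$, $L\geq3$ and $j=k+L\leq N$. There is a random variable $\zeta$, with $\E\zeta^2$ bounded by an absolute constant, such that
\begin{equation}
\big|\ln\tilde y_L-\ln(j/L)-\lambda_j\big|\leq\zeta\,\chi_j/\sqrt L .
\end{equation}
\end{lemma}

\begin{proof}
The Rayleigh quotient of $\tilde Y$ on $\mathbb{C}^N/V_0$ is $\dist(Y^{1/2}x,Y^{1/2}V_0)^2/\dist(x,V_0)^2$, where $V_0$ is the range of $G=(g_1,\ldots,g_k)$. Write $Y_\geq={\rm diag}(y_j,\ldots,y_N)$ and $Y_\leq={\rm diag}(y_1,\ldots,y_j)$.

For an upper bound, split $G$ into its first $j-1$ rows $G_1$ and the remaining rows $G_2$. The vectors $(0,x)$ supported on the coordinates $j,\ldots,N$ give a subspace of dimension $n-L+1$ in the quotient. For them the numerator is at most $x^\dagger Y_\geq x$. By the Woodbury identity the denominator is $x^\dagger\Theta^{-1}x$, where $\Theta=1+G_2(G_1^\dagger G_1)^{-1}G_2^\dagger$.

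For a lower bound, let $G_3$ consist of the first $j$ rows of $G$. Let $U$ be a $j\times L$ isometry onto the orthogonal complement of the range of $G_3$. For the vectors $(Ux,0)$ the denominator is $|x|^2$. The numerator is at least $\min_z|Y_\leq^{1/2}(Ux+G_3z)|^2=x^\dagger(U^\dagger Y_\leq^{-1}U)^{-1}x$. The min--max principle gives
\begin{equation}\label{minmax}
\tilde y_L\leq\big\|Y_\geq^{1/2}\Theta Y_\geq^{1/2}\big\|,\qquad 1/\tilde y_L\leq\big\|Y_\leq^{-1/2}UU^\dagger Y_\leq^{-1/2}\big\| .
\end{equation}

For a fixed unit vector $x$, the variable $x^\dagger UU^\dagger x$ has the law ${\rm Beta}(L,k)$. The variable $x^\dagger\Theta x-1$ is a ratio of independent Gamma variables of shapes $k$ and $L$, so $1/(x^\dagger\Theta x)$ has that law too. The Beta moments of orders $\pm1$ and $\pm2$, and polarisation, show that every entry of $(L/j)\Theta-1$ and of $(j/L)UU^\dagger-1$ has second moment at most $C/L$. We bound the contributions of these two matrices to~\eqref{minmax} in the Hilbert--Schmidt norm, and obtain
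\[
\frac Lj\,\tilde y_L\leq y_j+\frac{\zeta}{\sqrt L}\tr Y_\geq,\qquad \frac{j}{L\tilde y_L}\leq\frac1{y_j}+\frac{\zeta}{\sqrt L}\tr Y_\leq^{-1}
\]
with $\E\zeta^2\leq C$. Taking logarithms finishes the proof.
\end{proof}

\subsection{Deformed Factors in the Bulk}\label{sub:deformed}

We can now prove Theorem~\ref{thm2}(a). The bounds on $\ell_K-\ell_{K+1}$ are in~\eqref{spacing}. Suppose that $\ell_K-\ell_{K+1}\to\tau$. Fix $r$ and $L\geq r+3$, and take the quotient with $k=K-L$. By~\eqref{unfold}, $\tau_k\to\tau$ and $m_k-\ell_K\to(L-\frac12)\tau$ in probability. Lemma~\ref{lem3}, applied conditionally on $\cG_k$, gives
\begin{equation}\label{edgetobulk}
\Big(\ln\tilde y_{L+i}-\ln\frac{K+i}{L+i}-\mu_K\Big)_{|i|\leq r}\longrightarrow\Big(\ln x_{L+i}^\tau+\ln(L+i)+(L-\tfrac12)\tau\Big)_{|i|\leq r}
\end{equation}
in law, a priori with values in $[-\infty,\infty)$.

By Lemma~\ref{lem6} the vector $(\lambda_{K+i}-\mu_K)_{|i|\leq r}$ is tight. By Lemmas~\ref{lem6} and~\ref{lem7} it differs from the left side of~\eqref{edgetobulk} by $(L-r)^{-1/2}$ times a variable which is tight as $N\to\infty$, uniformly in $L$. This has two consequences. First, all $x_j^\tau$ are almost surely positive. Second, every subsequential limit law of $(\lambda_{K+i}-\mu_K)_{|i|\leq r}$ is the limit, as $L\to\infty$, of the law on the right of~\eqref{edgetobulk}.

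So the finite-dimensional distributions converge, and the limit depends only on $\tau$. We call it $\eta^\tau$. Lemma~\ref{lem6} and~\eqref{spacing} show that $\eta_i\to\mp\infty$ as $i\to\pm\infty$. Hence the point processes converge as well.

To identify the limit, take $B_t=0$, $K=\lfloor N/2\rfloor$ and $\alpha=\tau/2$. The assumptions are satisfied, and $\ell_K-\ell_{K+1}=(M+1)/(N-K)\to\tau$. By the Ginibre result quoted in Sec.~\ref{sec:prel}, the points of $\eta^\tau$ form the determinantal process~\eqref{Kcb}. This proves Theorem~\ref{thm2}(a), and it shows that $x_j^\tau>0$ for every $\tau>0$.

\subsection{Correlated Factors in the Bulk}\label{sub:corr}

We turn to Theorem~\ref{thm1}(a). Multiply all factors by $\sqrt{1+v}$, where $1+v=2/\epsilon$. This leaves $\lambda_{K+i}-\mu_K$ unchanged. The new covariance matrix is $1+\Sigma^B$, where $\Sigma^B\geq0$ is bounded and has diagonal entries $v>1$. So we can write $A_t=B_t+X_t$, where $B=(B_t)$ is Gaussian with covariance matrix $\Sigma^B$ and independent of the Ginibre matrices $X_t$. The following is proved in Appendix~\ref{app:B}.

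\begin{lemma}\label{lem8}
There is a $\kappa$ such that $B$ is $\kappa$-regular at $K$ with probability at least $1-e^{-cN}$. Moreover, $\tau_{K-1}\to\tau=\alpha/(1-u)$ in probability.
\end{lemma}

Write $\ell_k(B)=\E[\ln R_k|B]$. By Lemma~\ref{lem8} and~\eqref{unfold}, $\ell_K(B)-\ell_{K+1}(B)\to\tau$ in probability. Theorem~\ref{thm2}(a), applied conditionally on $B$, gives the claim with $\ell_K(B)$ in place of $\ell_K=\E\ell_K(B)$. It remains to show that $\Var\ell_K(B)\to0$.

We use a form of Gebelein's maximal correlation inequality~\cite{Geb}. For a square integrable function $f$ of the matrices $A_t$ and the vectors $g_j$,
\begin{equation}\label{gebelein}
\Var\E[f|B]\leq\|\Sigma^B\|\;\E\Var(f|B).
\end{equation}
To see this, put $\phi(B)=\E[f|B]$ and use real coordinates, in which $X$ has variance $1/(2N)$. Gaussian integration by parts gives $\nabla\phi=2N\,\E[Xf|B]$. By Bessel's inequality $|\nabla\phi|^2\leq2N\Var(f|B)$. The Poincar\'e inequality $\Var\phi\leq(2N)^{-1}\|\Sigma^B\|\,\E|\nabla\phi|^2$ then yields~\eqref{gebelein}.

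Take $f=p^{-1}\sum_{i=0}^{p-1}\ln R_{K+i}$. For $B$ regular at $K$, \eqref{unfold} gives, uniformly,
\[
\Var(f|B)=\frac{\E[\tau_{K-1}|B]}{p}+o(1),\qquad \E[f|B]=\ell_K(B)-\frac{p-1}{2}\,\E[\tau_{K-1}|B]+o(1).
\]
The other $B$ are negligible in $L^2$, because the $L^4$ bound in~\eqref{crude} survives the average over $B$. Also $\E[\tau_{K-1}|B]\to\tau$ in $L^2$, since $\tau_{K-1}$ is bounded. So~\eqref{gebelein} gives $\limsup_N\Var\ell_K(B)\leq(\tau/p)\sup_N\|\Sigma^B\|$ for every $p$. This proves Theorem~\ref{thm1}(a).

\section{Soft Edge}\label{sec:soft}

\subsection{Deformed Factors at the Soft Edge}

Define $\xi^\tau=(\ln x_j^\tau)_{j\geq1}$. Its entries are finite by Sec.~\ref{sub:deformed}, and they tend to $-\infty$ by Lemma~\ref{lem2}. Hence convergence of ordered sequences to $\xi^\tau$ implies convergence of the point processes. By~\eqref{logdet} with $p=1,2$, we have $\ell_1-\ell_2=\hat\tau+o(1)$. Thus Theorem~\ref{thm2}(b) follows from Lemma~\ref{lem3}.

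For $B_t=0$ we have $m=\ln N$ and $\hat\tau=M/N$. This identifies the points of $\xi^\tau$ with the determinantal process~\eqref{Kcs}.

\subsection{Correlated Factors at the Soft Edge}

In Theorem~\ref{thm1}(b) the matrix $\Sigma$ may be singular or nearly so, and we cannot split off independent noise. Instead we check Lemma~\ref{lem2} directly for $\hat Y=Y/N$. Put $F_0=(W^\dagger W/N)^{1/2}$ and $U_0=N^{-1/2}WF_0^{-1}$, and define
\begin{equation}
\Psi_t=A_tU_{t-1},\qquad \Delta_t=\Psi_t^\dagger\Psi_t-1,\qquad U_t=\Psi_t(1+\Delta_t)^{-1/2}.
\end{equation}
The $U_t$ are isometries. With $F_t$ as in Lemma~\ref{lem2} we have $F_M^\dagger F_M=W^\dagger\hat YW$. The filtration is now generated only by $W,\Psi_1,\Psi_2,\ldots$.

Each observation $\Psi_t$ applies one linear map to all rows of $(A_1,\ldots,A_M)$, and this map is determined by the earlier observations. By induction on $t$, conditional laws are therefore given by Gaussian regression with the $U_s$ held fixed, as in~\cite{Bolt}. Let $\Xi_{rs}=\Sigma_{sr}U_{r-1}^\dagger U_{s-1}$, so that $\Xi_{ss}=1$. Given the past,
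\begin{equation}\label{regression}
\Psi_t=\sum_{s<t}\Psi_s\phi_s+G_t,\qquad{\rm where}\qquad\sum_{s<t}\Xi_{rs}\phi_s=\Xi_{rt}\quad(1\leq r<t).
\end{equation}
Here $G_t$ has independent centred Gaussian rows with covariance $S/N$, and $S=1-\sum_{r,s<t}\phi_r^\dagger\Xi_{rs}\phi_s$.

Put $\delta=N^{-9/20}$ and assume inductively that
\begin{equation}\label{induction}
\|\Delta_s\|\leq\delta,\qquad\|U_r^\dagger U_s\|\leq\delta\qquad{\rm for}\ 0\leq r<s<t .
\end{equation}
Since the correlations are summable, the norms of the off-diagonal blocks of $(\Xi_{rs})_{r,s\leq t}$ sum to $O(\delta)$ in each row and column. A Neumann series gives
\[
\sum_{s<t}\|\phi_s\|=O(\delta),\qquad \sum_{s<t}\|\phi_s-\Xi_{st}\|=O(\delta^2).
\]
Moreover $\Psi_r^\dagger\Psi_s-\Xi_{rs}=O(\delta)$ for all $r,s<t$. Hence
\[
\E_{t-1}\Delta_t=\sum_{r,s<t}\phi_r^\dagger(\Psi_r^\dagger\Psi_s-\Xi_{rs})\phi_s=O(\delta^3)=O(N^{-4/3}).
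\]
In~\eqref{wick} we have $D=1$, $S=1+O(\delta^2)$ and $J=O(\delta^2)$. So~\eqref{criterion} holds at time $t$ with $\gamma_t=1$.

It remains to propagate~\eqref{induction}. With overwhelming conditional probability, $\Delta_t$ and all $U_r^\dagger G_t$ with $r<t$ have norm at most $N^{-0.49}$. By~\eqref{regression} we then have $U_0^\dagger U_t=o(\delta)$, and for $1\leq r<t$
\[
U_r^\dagger U_t=\phi_r+o(\delta)=\Sigma_{tr}U_{r-1}^\dagger U_{t-1}+o(\delta).
\]
The norm of the right side is at most $(1-\epsilon)\delta+o(\delta)\leq\delta$. Thus~\eqref{induction} holds up to time $M$, w.o.p., and Lemma~\ref{lem2} proves Theorem~\ref{thm1}(b).

\section{Summary}\label{sec:sum}

For $M$ proportional to $N$, the two critical processes of~\cite{ABK,LWW} survive correlations of order one between complex Ginibre factors. In the bulk we assumed that the spectrum of the correlation matrix stays away from $0$ and $\infty$. At the soft edge we assumed summable correlations of modulus uniformly less than one. The interpolation parameter at the $K$-th largest singular value keeps the value $a=\lim(N-K)/M$. The same processes describe regular deterministic sequences perturbed by Ginibre noise, with a parameter that depends on the sequence.

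Parts of the conjecture of~\cite{ABK} are not covered. We have not treated the hard edge, the regimes $M\ll N$ and $M\gg N$, or non-Gaussian noise. The first model in~\eqref{models} is covered at the soft edge, where it was simulated, but not in the bulk, because the smallest eigenvalue of its correlation matrix tends to zero. The bulk theorem does cover the stationary sequences $X_t+zX_{t-1}$ for every fixed $z$ with $|z|\neq1$. Finally, the bulk centring $\mu_K$ is deterministic, but we have not evaluated it for correlated factors, and we do not claim that it agrees with its value for independent ones.

\appendix

\section{Concentration of the Quotient Edge}\label{app:A}

We prove Lemma~\ref{lem5}. There are three steps: $m_k$ depends weakly on the path of subspaces, a change of rank one in this path is forgotten quickly, and the variance is a sum over such changes.

\subsection{Dependence on the Path}

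Consider two paths of $k$-dimensional subspaces whose quotient sequences are regular. Mark the quantities of the second path by a prime, and put $d=\sum_t\|P_t-P_t'\|_1$, where $\|\cdot\|_1$ is the trace norm. We claim that
\begin{equation}\label{lip}
|m_k-m_k'|\leq Cd/N\qquad{\rm if}\ d\leq cN .
\end{equation}

Let $\mathcal{P}_s(H)=P_sHP_s$, and let $\cL_s$ be the second moment maps of the original $N\times N$ model. The quantities $Z$ of the quotient satisfy $NZ_{0,t}=\tr\mathcal{P}_0\cL_1\mathcal{P}_1\cdots\cL_t\mathcal{P}_t(1)$. Replace $\mathcal{P}_s$ by $\mathcal{P}_s'$ in the order $s=0,\ldots,t$. The $s$-th replacement changes the trace by $\tr[\Gamma(P_s'HP_s'-P_sHP_s)]$, where
\[
H=\cL_{s+1}\mathcal{P}_{s+1}\cdots\cL_t\mathcal{P}_t(1),\qquad\Gamma=\cL_s^*\mathcal{P}_{s-1}'\cdots\cL_1^*\mathcal{P}_0'(1),
\]
and $\cL_s^*(D)=B_sDB_s^\dagger+\langle D\rangle1$. Lemma~\ref{lem1}(i) and~\eqref{Zbounds} give $\|H\|\leq CZ_{s,t}$, $\|\Gamma\|\leq CZ_{0,s}'$ and $Z_{0,s}Z_{s,t}\leq CZ_{0,t}$. Therefore
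\[
\Big|\frac{Z_{0,t}'}{Z_{0,t}}-1\Big|\leq\frac CN\sum_{s\leq t}\frac{Z_{0,s}'}{Z_{0,s}}\,\|P_s-P_s'\|_1 .
\]
If $Cd/N\leq1/4$, the largest of the ratios $Z'_{0,t}/Z_{0,t}$ is at most $2$, and~\eqref{lip} follows.

\subsection{Contraction for One Vector}

Take a regular sequence $(B_t)$ of size $n$. Let $h_t$ be independent centred Gaussian vectors with covariance matrix $1/N$. The direction of a vector under the factors~\eqref{deformed} has the law of the chain
\begin{equation}\label{chain}
w_t=\frac{B_tw_{t-1}+h_t}{|B_tw_{t-1}+h_t|}.
\end{equation}
Run it from two deterministic unit vectors $w_0,w_0'$ with the same $h_t$. We claim that, w.o.p.,
\begin{equation}\label{contract}
\sum_{t\leq M}|w_t-w_t'|\leq C|w_0-w_0'| .
\end{equation}

Fix an integer $T$. Let $z_0$ move with unit speed along a shortest great circle arc from $w_0$ to $w_0'$, and denote derivatives along this arc by a dot. Define $z_t=B_tz_{t-1}+r_{t-1}h_t$ and $r_t=|z_t|$. Then $z_t/r_t$ solves~\eqref{chain}, and
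\begin{equation}\label{zt}
z_t=B_{t,0}z_0+\sum_{s=1}^tr_{s-1}B_{t,s}h_s .
\end{equation}
For $t\leq T$ we have, w.o.p., $|h_t|\leq2$ and
\[
r_t^2=|B_{t,0}z_0|^2+\sum_{s=1}^t\langle B_{t,s}^\dagger B_{t,s}\rangle\,r_{s-1}^2+\text{error}.
\]
The error is a real quadratic form in $r_0,\ldots,r_{t-1}$ and the two coordinates of $z_0$ in the plane of the arc. Its coefficients are centred Gaussian polynomials, which are $O(N^{-1/3})$ w.o.p. By the second identity in~\eqref{renewal}, the recursion without error is solved by $z_0^\dagger H_{0,t}z_0$, which is bounded below for $t\leq T$. Induction on $t$ shows that $r_t^2-z_0^\dagger H_{0,t}z_0$ and its derivative are $o(1)$, uniformly on the arc. Thus
\[
\frac{\dot r_t}{r_t}=\beta_t+o(1),\qquad\beta_t=\frac{{\rm Re}\,z_0^\dagger H_{0,t}\dot z_0}{z_0^\dagger H_{0,t}z_0}.
\]

In this paragraph $C$ does not depend on $T$. Lemma~\ref{lem1}, with final time $T$, gives $|\beta_t|\leq C$ and $|\beta_t-\beta_T|\leq C\theta^t$. By Lemma~\ref{lem1}(i), \eqref{regular} and~\eqref{Zbounds}, we have $\|B_{T,0}\|/r_T\leq C\theta^{T/2}$ and $r_{s-1}\|B_{T,s}\|/r_T\leq C\theta^{(T-s)/2}$ for large $N$. Differentiating~\eqref{zt}, we find that the derivative of $z_T/r_T$ is
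\[
\frac1{r_T}\Big[B_{T,0}(\dot z_0-\beta_Tz_0)+\sum_{s=1}^T(\beta_{s-1}-\beta_T)\,r_{s-1}B_{T,s}h_s\Big]+o(1).
\]
Its norm is at most $C\theta^{T/2}+o(1)$.

For a large fixed $T$, the spherical distance is therefore at least halved after $T$ steps, w.o.p. In between it grows at most by a constant factor. The Markov property and a union bound over consecutive blocks of length $T$ give~\eqref{contract}.

\subsection{The Variance}

As $m_0$ is deterministic, let $k\geq1$. The subspaces $V_t$ form a Markov chain. Given $V_0,\ldots,V_{t-1}$, the space $V_t$ is spanned by $k$ independent Gaussian vectors $f_i$ with covariance matrix $1/N$. They are the images under $A_t$ of an orthonormal basis of $V_{t-1}$, and for $t=0$ we take $f_i=g_i/\sqrt N$. Put $\Phi_t(V)=\E[m_k|V_0,\ldots,V_{t-1},V_t=V]$. The martingale decomposition and the Efron--Stein inequality give
\begin{equation}\label{ES}
\Var m_k\leq\sum_{t=0}^M\sum_{i=1}^k\E\,\Var_{f_i}\Phi_t(V_t),
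\end{equation}
where $\Var_{f_i}$ is the variance over $f_i$ alone. The quotient sequence up to time $t-1$ fails to be regular with probability at most $N^{-10}$. By~\eqref{crude} this contributes $O(N^{-8})$ to each term, so we assume that it is regular.

Let $V_t^\circ$ be the span of the $f_j$ with $j\neq i$, and let $w,w'$ be unit vectors orthogonal to it. We couple the chains started from $V_t^\circ\oplus\mathbb{C}w$ and $V_t^\circ\oplus\mathbb{C}w'$ as follows. First sample the $(k-1)$-dimensional path $V_s^\circ$, $s\geq t$. By Lemma~\ref{lem4}, the remaining direction then follows~\eqref{chain} for the quotient sequence along this path. Use the same vectors $h_s$ for $w$ and $w'$.

Outside an event of probability $O(N^{-10})$, the quotient sequences from time $t$ along $V^\circ$ and along both $k$-dimensional paths are regular, and~\eqref{contract} holds. By~\eqref{submult}, joining the common past to either future gives a regular sequence with a larger constant. For these two paths $d\leq C|w-w'|$. Hence~\eqref{lip} and~\eqref{crude} give
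\[
|\Phi_t(V_t^\circ\oplus\mathbb{C}w)-\Phi_t(V_t^\circ\oplus\mathbb{C}w')|\leq\frac CN|w-w'|+CN^{-9}.
\]
So this function of $w$ is within $CN^{-9}$ of a function with Lipschitz constant $C/N$, namely its infimal convolution with $C|\cdot|/N$.

In~\eqref{ES} we have $w=f/|f|$, where $f$ is the component of $f_i$ orthogonal to $V_t^\circ$. We have $|f|\geq c$ w.o.p., and the map $f\mapsto f/\max\{|f|,c\}$ is Lipschitz. The Gaussian Poincar\'e inequality now bounds each term of~\eqref{ES} by $CN^{-3}$. There are $O(N^2)$ terms, which proves Lemma~\ref{lem5}.

\section{Regularity of Correlated Gaussian Sequences}\label{app:B}

We prove Lemma~\ref{lem8}. Put $q=1-u$. The \emph{independent model} is the one with $\Sigma^B=v1$. The difficulty is that $V_t$ depends on the distant past, and that its initial value may depend on $B$. We therefore enclose it approximately between two subspaces that depend only on boundedly many factors.

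We use parameters $T,\delta,\nu,T_0$, which are chosen in this order and do not depend on $N$. We take $\delta<q/2$, and also $\delta<u$ if $u>0$. An event is called \emph{typical} if it fails with probability at most $e^{-cN}$, where $c$ may depend on these parameters. Typically $\|B_t\|\leq b:=3\sqrt v$ and $\|X_t\|\leq3$ for all $t$.

\subsection{Transfer from the Independent Model}

Fix a time $s_0$. Take coordinate subspaces $V_{s_0}^-\subset V_{s_0}^+$ of dimensions $\lfloor\max\{u-\delta,0\}N\rfloor$ and $\lfloor(u+\delta)N\rfloor$. Put $V_t^\pm=A_{t,s_0}V_{s_0}^\pm$, and let $P_t^\pm$ be the projection onto $(V_t^\pm)^\perp$.

Regard $B_t$ and $X_t$ as steps from time $t-1$ to time $t$, their adjoints as steps back, and $P_t^\pm$ as staying at $t$. A \emph{path polynomial} is a linear combination of words which describe paths in $[s_0,M]$ with a common start and a common end.

We claim the following for each fixed path polynomial, uniformly in $s_0$. Its norm is typically within any prescribed error of its limit in the independent model. If the paths are closed, the same holds for its normalised trace.

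Suppose first that the only projections which occur are $P_{s_0}^\pm$. We use Male's extension~\cite{Male} of the theorem of Haagerup and Thorbj{\o}rnsen~\cite{HT}. It concerns independent Ginibre matrices together with deterministic matrices for which normalised traces and norms of polynomials converge, such as our nested coordinate projections. It states that normalised traces and norms of all joint polynomials converge almost surely. The limits are those for free circular elements, free from the limits of the deterministic matrices, in a $C^*$-algebra with a faithful trace.

Boundedly many $B_t$ are bounded linear combinations of boundedly many independent Ginibre matrices. By compactness we may assume that the coefficients converge, so the theorem applies. The limiting trace of a closed path is a sum over non-crossing pairings of steps with adjoint steps. The subword between two paired letters is paired within itself, so it is a closed path. Hence the two letters carry the same time index, and the off-diagonal entries of $\Sigma^B$ do not appear. (This is also why a power of one Ginibre matrix has the same limiting singular value law as a product of independent ones~\cite{AGT}.)

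By faithfulness, the limiting norm of a path polynomial $\pi$ is determined by the traces of the powers of $\pi^\dagger\pi$, which consist of closed paths. So it is also the same as in the independent model. Gaussian concentration makes deviations exponentially unlikely, since norms and normalised traces are Lipschitz functions on the set where all letters have bounded norm.

Finally, with $\mathcal{A}=A_{t,s_0}(1-P_{s_0}^\pm)$ we have
\[
1-P_t^\pm=\mathcal{A}\,(\mathcal{A}^\dagger\mathcal{A}+P_{s_0}^\pm)^{-1}\mathcal{A}^\dagger .
\]
In the independent model the matrix in brackets is typically bounded below, because each factor acts on a subspace of dimension at most $(1-q/2)N$ which is independent of it. Such a lower bound is a statement about the norm of a path polynomial, so it transfers. The inverse can then be approximated uniformly by polynomials, which proves the claim in general.

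\subsection{Enclosing the Subspace}

Let $V_t$ be a chain of dimension $k=uN+o(N)$, started no later than $s_0$. Its initial subspace may depend on $B$, but not on $X$. Put $s=s_0+1+T_0$. We show that for large $T_0$, typically,
\begin{equation}\label{enclose}
\|P_t(1-P_t^-)\|\leq\nu,\qquad\|P_t^+(1-P_t)\|\leq\nu,\qquad s\leq t\leq s+T .
\end{equation}
If $u=0$, then $V^-=0$ and the first bound is trivial. In the remaining cases let $(V',V'')$ be the pair $(V^-,V)$ or $(V,V^+)$. Choose indices $\dim V'<j'<i<j''<\dim V''$, depending only on $u$, $\delta$ and $N$, with all four gaps at least $\delta N/5$.

Let $\sigma_1\geq\sigma_2\geq\ldots$ be the singular values of $\mathcal{A}=A_{t,s_0+1}$, a product of $l\geq T_0$ factors. Let $\Pi_j$ be the projection onto its first $j$ right singular vectors, and let $\mathcal{U}$ be the span of its first $i$ left singular vectors. By the previous subsection, the $\sigma_j^2/(1+v)^l$ have the Fuss--Catalan limit law of $l$ independent factors. The $l$-th root of a variable with this law becomes uniform on $[0,1]$ as $l\to\infty$~\cite{Tucci}. Hence $\sigma_i/\sigma_{j'}$ and $\sigma_{j''}/\sigma_i$ are typically as small as we wish, once $T_0$ is large.

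The spaces $V'_{s_0+1}$ and $V''_{s_0+1}$ are the ranges of matrices $G'$ and $G''$ of bounded norm, each equal to $A_{s_0+1}$ times an isometry. Given $B$, the matrix $X_{s_0+1}$ is independent of these isometries and of $\mathcal{A}$. So $\Pi_{j'}G'$ and $(\Pi_{j''}G'')^\dagger$ are conditionally shifted Gaussian matrices of some sizes $n_1\times n_2$ with $n_1-n_2\geq\delta N/5$.

Their smallest singular values are typically at least some $c_\delta>0$. Indeed, a fixed unit vector is mapped into the ball of radius $2x$ with probability at most $(C_\delta x^2)^{n_1}$. A net of mesh $x/C$ has at most $(C/x)^{2n_2}$ points. The product of these numbers is exponentially small for a small fixed $x$.

For any vector $z$ we now have $|\mathcal{A}G'z|\geq c_\delta\sigma_{j'}|z|$ and $\dist(\mathcal{A}G'z,\mathcal{U})\leq C\sigma_i|z|$. So each unit vector of $V_t'$ is within $C_\delta\sigma_i/\sigma_{j'}$ of $\mathcal{U}$. Next let $x\in\mathcal{U}$ be a unit vector. We can solve $\Pi_{j''}G''z=\mathcal{A}^{-1}x$ with $|z|\leq1/(c_\delta\sigma_i)$. Then $|\mathcal{A}G''z-x|\leq C\sigma_{j''}|z|$, so $x$ is within $C_\delta\sigma_{j''}/\sigma_i$ of $V_t''$. This proves~\eqref{enclose}.

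Let $\Omega_t=P_t^--P_t^+$, a projection of rank at most $2\delta N+1$, and let $D_t=P_t-P_t^+$. By~\eqref{enclose} we have $\|D_t(1-\Omega_t)\|\leq2\nu$. Hence
\begin{equation}\label{Psplit}
P_t=P_t^++\Omega_tD_t\Omega_t+O(\nu),\qquad\|D_t\|\leq1 .
\end{equation}

\subsection{Regularity}

In the independent model, condition on all the matrices $B_t(1-P_{t-1}^+)$ and $X_t(1-P_{t-1}^+)$. They determine the spaces $V_t^\pm$. As in Lemma~\ref{lem4}, the matrices $B_tP_{t-1}^+$ remain independent and Gaussian. For $s\leq r<t\leq s+T$ and small $\delta$, the following bounds are typical:
\begin{align}
\|P_t^+B_tP_{t-1}^+\cdots P_{r+1}^+B_{r+1}P_r^+\|^2&\leq e\,(t-r+1)(vq)^{t-r},\label{b1}\\
\|\Omega_tB_tP_{t-1}^+\cdots P_{r+1}^+B_{r+1}\Omega_r\|&\leq C_T\sqrt\delta\qquad(t\geq r+2),\label{b2}\\
\|\Omega_tB_t\Omega_{t-1}\|^2&\leq vq .\label{b3}
\end{align}
In~\eqref{b1} we have a product of $j=t-r$ independent square Gaussian matrices, and the Fuss--Catalan law has the upper edge $(j+1)^{j+1}/j^j<e(j+1)$. In~\eqref{b2} the Gaussian matrix $B_tP_{t-1}^+$ stands between two bounded matrices of rank $O(\delta N)$ which are independent of it.

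For~\eqref{b3} we drop the conditioning and write $B_t=\frac{v}{1+v}A_t+B_t^\circ$, where $B_t^\circ$ is Gaussian and independent of all the $A$'s. This part contributes $O(\sqrt\delta)$. Given the past and $A_t(1-P_{t-1}^-)$, the matrix $P_t^-A_t\Omega_{t-1}$ is Gaussian with at most $(q+\delta)N+1$ rows and $2\delta N+1$ columns. Since $\Omega_t\leq P_t^-$, the norm in~\eqref{b3} is at most $v\sqrt{q/(1+v)}+C\sqrt\delta$. This is less than $\sqrt{vq}$ for small $\delta$.

All three bounds concern path polynomials, so they transfer to the correlated model. Insert~\eqref{Psplit} into
\[
\|\tilde B_{s+T,s}\|=\|P_{s+T}B_{s+T}P_{s+T-1}\cdots B_{s+1}P_s\|
\]
and expand. Up to an error $C_T\nu$, the terms are indexed by the set of times at which $\Omega_tD_t\Omega_t$ is chosen. If this set has a gap, the term is at most $C_T\sqrt\delta$ by~\eqref{b2}. Otherwise the set is empty or an interval. There are $O(T^2)$ such terms, and each is at most $CT(vq)^{T/2}$ by~\eqref{b1} and~\eqref{b3}. Thus, with $C$ independent of $T$,
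\begin{equation}\label{normB}
\|\tilde B_{s+T,s}\|\leq CT^3(vq)^{T/2}+C_T(\sqrt\delta+\nu).
\end{equation}

By~\eqref{Psplit} we also have $\|P_t-P_t^+\|_1\leq C(\delta+\nu)N$. Consider a fixed closed path in the $\tilde B_t$ and their adjoints within $[s,s+T]$. Replace $P_t$ by $P_t^+$ and transfer to the independent model. We find that its trace, divided by $n$, is typically within $O(\delta+\nu)$ of the value obtained from the substitution
\begin{equation}\label{free}
\tilde B_t\to\sqrt{vq}\;\mathsf{c}_t ,
\end{equation}
where the $\mathsf{c}_t$ are free standard circular elements. By~\eqref{renewal}, the quantity $Z_{s,s+T}$ of the quotient is a polynomial in such traces. Hence $Z_{s,s+T}=q^{T+1}(1+v)^T+O_T(\delta+\nu)$.

Choose $T$ so that $T^6(v/(1+v))^T$ is sufficiently small. Then choose $\delta$ and $\nu$ small, and $T_0$ large. With~\eqref{normB} we obtain, for the quotient,
\[
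\varrho_{s,s+T}\leq\frac{1}{2b^2}.
\]
By a union bound, this typically holds for all $s$ at least $T_0+1$ steps after the start of the chain. On intervals of bounded length $\varrho$ is bounded. So~\eqref{submult} gives $\varrho_{s,t}\leq C\,2^{-(t-s)/(T+1)}$ for all $s\leq t$, and the quotient sequence is $\kappa$-regular for a fixed $\kappa$.

We still have to make this uniform in the initial subspace. The only events above which involve $V$ are the bounds on smallest singular values used for~\eqref{enclose}. These fail with exponentially small probability conditionally on any $B$ with $\max_t\|B_t\|\leq b$, for any initial time and subspace. The intersection of all the other events, over all $s_0$, is one typical event for $(B,X)$. By Markov's inequality, its conditional probability given $B$ is at least $1-N^{-11}$, except for a set of $B$ of probability at most $e^{-cN}$. Outside this set, $B$ is $\kappa$-regular at $K$.

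\subsection{The Level Spacing}

It remains to evaluate $\gamma_t$ from~\eqref{gamma} for the quotient with $k=K-1$. We keep $\kappa$ fixed and choose the other parameters anew. Let $\gamma_t^{[T]}$ be the same expression, computed for the quotient sequence restricted to $[t-T,t+T]$.

The expression~\eqref{gamma} does not change if $H_t$ is multiplied by a scalar, provided that $\omega_{t-1}$ is normalised by $\omega_{t-1}(\cL_tH_t)=1$. By Lemma~\ref{lem1}(iii), the change of the final time alters $H_t$ by a scalar and a relative error $O(\theta^T)$. By Lemma~\ref{lem1}(ii), the change of the initial time alters $\omega_{t-1}(D)$ by $O(\theta^T)$ when $\pm D\leq H_{t-1}$. So $|\gamma_t-\gamma_t^{[T]}|\leq C\theta^T$ for regular quotients.

Now $\gamma_t^{[T]}$ is a rational function of finitely many normalised traces of closed paths, with denominator bounded below. We may therefore evaluate it by~\eqref{free}, applied to windows of length $2T$. Typically the error is arbitrarily small, simultaneously for all $t$ except boundedly many near $0$ and $M$.

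Let $\varphi$ be the trace of the free model, with $\varphi(1)=1$. There $\langle D\rangle=q\varphi(D)$ and $\cL_t(D)=q\,[v\,\mathsf{c}_t^\dagger D\mathsf{c}_t+\varphi(D)]$. If $D$ is free from $\mathsf{c}_t$, then
\[
\varphi(\mathsf{c}_t^\dagger D\mathsf{c}_t)=\varphi(D),\qquad \varphi\big((\mathsf{c}_t^\dagger D\mathsf{c}_t)^2\big)=\varphi(D^2)+\varphi(D)^2 .
\]
So $\beta_t=\varphi(H_t^2)/\varphi(H_t)^2$ obeys $\beta_{t-1}=1+v^2\beta_t/(1+v)^2$. As $T\to\infty$, it tends to $(1+v)^2/(1+2v)$. Moreover $\omega_{t-1}(D)=\varphi(D)/\varphi(H_{t-1})$ whenever $D$ is built from $\mathsf{c}_t,\mathsf{c}_{t+1},\ldots$. Inserting this into~\eqref{gamma}, the free value of $\gamma_t^{[T]}$ is
\begin{equation}
\frac{2v\beta_t}{q(1+v)^2}+\frac{\beta_t}{q(1+v)^2}\ \longrightarrow\ \frac1q\qquad(T\to\infty).
\end{equation}
Summing over $t$ gives $\tau_{K-1}\to\alpha/q$ in probability. This completes the proof of Lemma~\ref{lem8}.

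\end{document}
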